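# Sharp Damping-Mismatch Thresholds for Edge-based Synchronization over Signed Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies signed edge Laplacians whose zero eigenvalues are shifted locally, by damping each edge state at its own constant positive rate. Per-edge offset estimators produce exactly this damping. Equal rates always give exponential stability, but we show that nearly equal rates may not. We determine the largest ratio of rates that is safe for all positive edge gains and all signed digraphs whose strongly connected components have at most $n\ge3$ nodes. The threshold is given by an exact formula and equals $1+(c+o(1))/n$, where $c\approx3.92$ in general and $c\approx4.54$ under structural balance. If only the rates used by the same agent are compared, the threshold is $1+(3\sqrt3\,\pi+o(1))n^{-3/2}$, and structural balance doubles the constant. For unweighted digraphs with $N$ nodes, one common gain and fixed numbers of leader groups, the first law holds with $n=N$ and the same constants. The second holds up to a factor $O(\sqrt{\ln N})$ in the margin. A twelve-agent example illustrates the instability.

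## I. Introduction

Networks with cooperative and antagonistic interactions are commonly modeled by signed graphs [1]. Their agents act on relative measurements, so it is natural to write the dynamics in edge coordinates, where the state matrix is an edge Laplacian [2], [3]. Sekercioglu, Fontan and Dimarogonas [4] carried this out for signed digraphs with several leader groups. They described the Jordan structure of the zero eigenvalue of the signed edge Laplacian $L_{e_s}$ and proved exponential stability of the synchronization errors. Their analysis uses a Lyapunov equation from [5], which expresses that all eigenvalues of

$$L_{e_s}+\sum_i\alpha_i v_{r_i}v_{l_i}^\top \tag{1}$$

have positive real parts for *arbitrary* $\alpha_i>0$. Here $v_{r_i}$ and $v_{l_i}$ are the right and left generalized eigenvectors of the zero eigenvalue.

The shift in (1) depends on the whole graph. Its local counterpart is $L_{e_s}+D$ with $D$ positive and diagonal, and there is a practical reason to implement it. Under constant measurement offsets, the Jordan blocks of size two described in [4] make the edge states drift without bound. A standard remedy for drift in formation control is to estimate the offset on each edge [6]; see also [7], [8]. In the present setting, this adds the diagonal matrix of estimator gains to the edge Laplacian.

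In this paper, we determine how much of the freedom in (1) survives when the shift is local. There are three contributions.

1. For arbitrary positive edge gains, we find the exact worst-case threshold on the mismatch of the damping rates, as a function of the size $n\ge3$ of the largest strongly connected component. We treat network-wide and agent-wise mismatch, with and without structural balance (Theorem 1).
2. We show that the two margins have orders $n^{-1}$ and $n^{-3/2}$, and we identify their constants (Theorem 2).
3. We show that the obstruction is present in the unweighted, common-gain model of [4], for any fixed numbers of leader groups. The first margin is asymptotically unchanged, and the second changes by at most a factor $O(\sqrt{\ln N})$ (Theorem 3).

Stability under all diagonal shifts is known in matrix theory as strong stability or additive $D$-stability [9], [10]. It follows from a diagonal Lyapunov function. Lyapunov functions that are sums over edges are available for undirected graphs, and for directed trees and cycles [11]. For general digraphs, [12] analyzes the perturbation of one static edge weight, while [13] and [14] give sufficient phase conditions for heterogeneous networks. Our conditions are necessary and sufficient for stability over the whole class of graphs, with all edges perturbed at once. A related instability is known for vehicle strings whose position and velocity couplings have different asymmetries [15]. We are not aware of an earlier mismatch threshold for damped directed edge Laplacians, signed or unsigned.

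On the technical side, we study the convex hull of the entries of an eigenvector. This idea is due to Dmitriev and Dynkin [16] and was developed by Karpelevich [17] for stochastic matrices. Here the coefficients are complex and differ from edge to edge, which gives the polygon two kinds of vertices. We solve the resulting extremal problem and construct networks that approach its solution.

## II. Preliminaries

*Notation:* $\mathrm i$ is the imaginary unit, and $\operatorname{conv}$ denotes the convex hull in $\mathbb C$. We use Hurwitz's theorem in the following form. If holomorphic functions converge locally uniformly on a domain to a nonconstant function that has a zero there, then all but finitely many of them have a zero there.

Let $\mathcal G_s$ be a signed digraph with nodes $\nu_1,\dots,\nu_N$ and $M$ edges. The edge $\varepsilon_k=(\nu_j,\nu_i)$ has sign $\sigma_k\in\{\pm1\}$ and carries information from $\nu_j$ to $\nu_i$. We write $j(k)=j$, and we let $\mathcal I_i$ be the set of indices of the edges entering $\nu_i$. The following is assumed throughout.

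**Assumption 1.** The digraph has no self-loops or parallel edges. It is digon sign-symmetric, that is, opposite edges have the same sign.

The digraph is *structurally balanced* (SB) if there are $g_i\in\{\pm1\}$ such that $\sigma_k=g_ig_j$ for every edge $\varepsilon_k=(\nu_j,\nu_i)$. Otherwise it is *structurally unbalanced* (SUB). In the SB case, the gauge transformation $x_i\mapsto g_ix_i$ makes all signs positive [1].

A *leader group* is a strongly connected component (SCC) that no edge enters from outside. As in [4], $l_1$ counts the leader groups that are single root nodes, and $l_{2_{SB}}$ and $l_{2_{SUB}}$ count the larger ones that are SB and SUB. All other nodes are *followers*.

For $\varepsilon_k=(\nu_j,\nu_i)$, column $k$ of the incidence matrix $E_s$ has $1$ in row $i$ and $-\sigma_k$ in row $j$. Column $k$ of the in-incidence matrix $E_{s\odot}$ has $1$ in row $i$. All other entries are zero. The signed edge Laplacian is

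$$L_{e_s}=E_s^\top E_{s\odot}.$$

The convention of [4] multiplies column $k$ of both matrices by $-\sigma_k$. This conjugates $L_{e_s}$ by a diagonal sign matrix and affects none of our statements.

## III. Model and Problem Formulation

Consider agents $\dot x_i=u_i$ with $x_i\in\mathbb R$ and edge states $e=E_s^\top x$. The agents measure $e+b$, where $b\in\mathbb R^M$ is a constant offset. Each agent keeps an estimate $\hat b_k$ for each incoming edge and applies

$$z=e+b-\hat b,\qquad u=-E_{s\odot}Wz,\qquad \dot{\hat b}=Dz. \tag{2}$$

The matrices $W=\operatorname{diag}(w_k)>0$ and $D=\operatorname{diag}(d_k)>0$ contain the *edge gains* and the *damping rates*. The estimator is the constant-offset case of the one in [6]. In closed loop,

$$\dot z=-(L_{e_s}W+D)z. \tag{3}$$

The protocol of [4] corresponds to $W=k_1I$, $D=0$ and $b=\hat b=0$.

We call the network *stable* if all eigenvalues of the state matrix of (3) have negative real parts. Then $z$ decays exponentially, and the agents come to rest for every $b$. We study only this property, and do not claim that $\hat b$ recovers $b$. For $W=I$, stability means that for every $Q=Q^\top>0$ the equation

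$$PL_{e_s}+L_{e_s}^\top P=Q-(PD+DP)$$

has a solution $P=P^\top>0$. This is the Lyapunov equation of [4], [5], with $D$ in place of the shift in (1).

We measure the *network-wide* and *agent-wise* mismatch by

$$\kappa(D)=\max_{k,k'}\frac{d_k}{d_{k'}},\qquad \kappa^{\rm a}(D)=\max_i\max_{k,k'\in\mathcal I_i}\frac{d_k}{d_{k'}}.$$

The problem is to find the largest mismatch that guarantees stability.

To treat both graph classes together, we use a parameter $\Omega\in\{\pi,2\pi\}$. Let $\mathfrak G_n^{\pi}$ be the class of signed digraphs whose SCCs have at most $n$ nodes, and let $\mathfrak G_n^{2\pi}$ be its subclass of SB digraphs. The thresholds below depend on $\Omega$, although we mostly omit it from the notation.

**Remark 1.** An eigenvalue $s$ with $\operatorname{Re}s>0$ is excited even when $b=\hat b(0)=0$. Let $v^*$ be a left eigenvector. If $v^*E_s^\top=0$, then $v^*(sI+D)=0$, which is impossible. Thus $z$ is unbounded for almost every $x(0)$. So is $x$, because a bounded $x$ gives a bounded $\hat b$ in (2).

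## IV. Damped Signed Edge-based Formulation

### A. Spectral properties of damped edge Laplacians

We first reduce the eigenvalue problem to one equation per node.

**Lemma 1.** Let $\operatorname{Re}s\ge0$, and consider the equations

$$x_i=\sum_{k\in\mathcal I_i}\frac{w_k}{s+d_k}\,\big(\sigma_kx_{j(k)}-x_i\big). \tag{4}$$

The following are equivalent.

(i) $s$ is an eigenvalue of (3).

(ii) Some nonzero $x\in\mathbb C^N$ satisfies (4) at all nodes.

(iii) There are an SCC and a nonzero $x\in\mathbb C^N$ that vanishes outside this SCC and satisfies (4) at its nodes.

*Proof.* The matrix $sI+D$ is invertible, and

$$\det(sI+D+L_{e_s}W)=\det(sI+D)\,\det\!\big(I_N+E_{s\odot}W(sI+D)^{-1}E_s^\top\big).$$

The kernel of the last matrix is described by (4). That matrix is block triangular when the nodes are ordered by SCCs, so it is singular exactly when one of its diagonal blocks is. ∎

### B. On the eigenvectors of damped edge Laplacians

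We now define the angles that determine the thresholds. Let $0<\beta\le\pi/2$, and let $m\ge1$ be an integer. Call $(m,\beta)$ *regular* if $(m-1)\beta>\Omega-\pi$. For a regular pair, set

$$F_m(T)=\ln\frac{\sin(\beta+T)}{\sin\beta}+m\ln\frac{\sin\beta}{\sin\!\big(\beta-\frac{\Omega-T}{m}\big)} \tag{5}$$

on the interval $\max\{0,\Omega-m\beta\}<T<\pi-\beta$. Its derivative is

$$F_m'(T)=\cot(\beta+T)-\cot\!\Big(\beta-\frac{\Omega-T}{m}\Big)<0.$$

Moreover, $F_m$ is positive near the left endpoint and tends to $-\infty$ at the right endpoint. Let $T_m(\beta)$ be its unique zero. For a pair that is not regular, put $T_m(\beta)=\pi-\beta$. In particular, $T_1(\beta)=\pi-\beta$. Finally, for $n\ge2$, define

$$\theta_n(\beta)=\min_{1\le m<n}\frac{T_m(\beta)}{n-m}>0. \tag{6}$$

The next lemma is the main step. It shows that a nonzero solution of (4) requires a spread of phases larger than (6).

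**Lemma 2.** Let $n\ge2$ and $0\le\theta<\beta\le\pi/2$. Let $x_1,\dots,x_n\in\mathbb C$ be not all zero, and put

$$K=\begin{cases}\operatorname{conv}\{\pm x_1,\dots,\pm x_n\},&\Omega=\pi,\\ \operatorname{conv}\{0,x_1,\dots,x_n\},&\Omega=2\pi.\end{cases}$$

Suppose that each $x_i$ is a finite sum

$$x_i=\sum_k g_{ik}(y_{ik}-x_i),\qquad y_{ik}\in K,\quad g_{ik}\in\mathbb C\setminus\{0\}.$$

Suppose also that, for each $i$, the numbers $-\arg g_{ik}$ lie in a subinterval of $[0,\beta]$ of length at most $\theta$. Then $\theta>\theta_n(\beta)$.

*Proof.* Every nonzero vertex $v$ of $K$ satisfies an equation

$$1=\sum_k g_k\,(y_k/v-1),\qquad y_k\in K, \tag{7}$$

whose coefficients obey the stated phase condition. For $v=-x_i$, this uses $K=-K$.

If $K$ is a segment, take an endpoint $v$ of largest modulus. Every $y_k/v-1$ is then real and nonpositive, while $\operatorname{Re}g_k\ge0$. This contradicts (7). Hence $K$ is a polygon with nonempty interior.

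*Step 1: two kinds of vertices.* Traverse the boundary of $K$ counterclockwise. At a nonzero vertex $v$, let $\psi^-$ and $\psi^+$ be the angles from the vector $v$ to the directions of the arriving and departing sides. Both lie in $[0,\pi]$ because $0\in K$. The exterior angle at $v$ is $\delta=\psi^+-\psi^-\in(0,\pi)$.

For $y\in K\setminus\{v\}$, the number $y/v-1$ has an argument in $[\psi^+,\psi^-+\pi]$. The nonzero terms in (7) therefore have arguments in a subinterval of $[\psi^+-\beta,\psi^-+\pi]$ of length at most $\pi-\delta+\theta$. If $\psi^+>\beta$ and $\delta>\theta$, this subinterval lies in $(0,2\pi)$ and is shorter than $\pi$. The terms then lie in a convex cone that does not contain $1$, contradicting (7).

Call $v$ *outward* if $\psi^+\le\beta$, and *blunt* otherwise. We have shown that

$$\delta\le\theta\quad\text{at every blunt vertex.} \tag{8}$$

Let $v,v'$ be consecutive vertices on a side that does not contain $0$. The triangle $0vv'$ has angles $\pi-\psi^+(v)$ at $v$ and $\psi^-(v')$ at $v'$. Hence

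$$\psi^-(v')<\psi^+(v),\qquad |v'|\sin\psi^-(v')=|v|\sin\psi^+(v). \tag{9}$$

Walk along such sides, starting from an outward vertex. Let $S$ be the sum of the exterior angles of the blunt vertices passed so far. By induction using (9), we have $\psi^+\le\beta+S$ on leaving each vertex, and

$$\psi^-<\beta+S\quad\text{on arriving at the next one.} \tag{10}$$

*Step 2: the origin is on the boundary.* List the nonzero vertices as $v_1,\dots,v_q$, starting from the origin, where $2\le q\le n$. Then $\psi^-(v_1)=0$ and $\psi^+(v_q)=\pi$, and none of the sides $v_1v_2,\dots,v_{q-1}v_q$ contains $0$.

The vertex $v_1$ is outward, since otherwise (8) would give $\psi^+(v_1)\le\theta<\beta$. The vertex $v_q$ is blunt. By (8) and (10),

$$\pi<\beta+(n-1)\theta.$$

Thus $\theta>T_1(\beta)/(n-1)\ge\theta_n(\beta)$.

*Step 3: the origin is in the interior.* If $\Omega=2\pi$, take all vertices. If $\Omega=\pi$, take half of them, consecutively. In both cases we have at most $n$ vertices, and

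$$\sum_v\delta=\Omega,\qquad \sum_v\int_{\psi^-}^{\psi^+}\cot\psi\,d\psi=\sum_v\ln\frac{\sin\psi^+}{\sin\psi^-}=0. \tag{11}$$

The last equality follows by multiplying the identities in (9), using central symmetry when $\Omega=\pi$.

If no vertex is outward, then $n\theta\ge\pi$. Hence $(n-1)\theta>\pi-\beta$, and we conclude as in Step 2.

Otherwise, start the list just after an outward vertex. Let $m\ge1$ be the number of outward vertices in the list, and let $T$ be the sum of the exterior angles of the blunt ones. A vertex of largest modulus has $\psi^+>\pi/2$ and is blunt. Therefore

$$m<n,\qquad 0<T\le(n-m)\theta.$$

It suffices to prove $T>T_m(\beta)$.

At an outward vertex, $\delta<\psi^+\le\beta$. Thus $T>\Omega-m\beta$. If $(m,\beta)$ is not regular, this gives $T>\pi-\beta=T_m(\beta)$. If it is regular and $T\ge\pi-\beta$, the claim is immediate. In the remaining case, $T$ lies in the domain of $F_m$.

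The cotangent is strictly decreasing on $(0,\pi)$. By (10), the total contribution of the blunt vertices to the integrals in (11) is strictly larger than

$$\int_\beta^{\beta+T}\cot\psi\,d\psi=\ln\frac{\sin(\beta+T)}{\sin\beta}.$$

An outward vertex contributes at least

$$\int_{\beta-\delta}^{\beta}\cot\psi\,d\psi=\ln\frac{\sin\beta}{\sin(\beta-\delta)}.$$

This is convex in $\delta$, and the exterior angles of the outward vertices sum to $\Omega-T$. Jensen's inequality and (11) now give $0>F_m(T)$. Hence $T>T_m(\beta)$. ∎

The following identity describes the limiting case of equality in Step 3.

**Lemma 3.** Let $(m,\beta)$ be regular. Let $p,\zeta\ne0$ satisfy $\arg p=\beta$ and $\arg\zeta=T_m(\beta)$. Then there are $\tau_0,\tau>0$ such that

$$(1+\tau_0p\zeta)(1+\tau p)^{m-1}=\mathrm e^{\mathrm i\Omega}.$$

*Proof.* For $0<\chi<\varphi<\pi$,

$$1+\frac{\sin\chi}{\sin(\varphi-\chi)}\,\mathrm e^{\mathrm i\varphi}=\frac{\sin\varphi}{\sin(\varphi-\chi)}\,\mathrm e^{\mathrm i\chi}.$$

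Put $T=T_m(\beta)$ and $\delta=(\Omega-T)/m\in(0,\beta)$. Choose $\tau_0$ from this identity with $(\varphi,\chi)=(\beta+T,\delta+T)$, and $\tau$ with $(\varphi,\chi)=(\beta,\delta)$. The product then has argument $T+m\delta=\Omega$ and modulus $\exp F_m(T)=1$. ∎

### C. Ladder networks

Our unstable networks are built from *ladders*. A ladder has nonempty levels $0,\dots,R$, and level $R$ is a single node. An external *input* node is regarded as level $R+1$.

Each node of level $i\le R$ receives a *forward* edge from one node of level $i+1$. If $i\ge1$, it also receives a *backward* edge from every node of level $i-1$. All these edges are positive, and nodes of the same level use the same gains and rates. The levels $0,\dots,R$ form a strongly connected digraph.

If $x$ takes the value $X_i$ throughout level $i$, then (4) becomes

$$X_{i+1}-X_i=p_iX_i+\mu_i(X_i-X_{i-1}).$$

Here $p_i=(s+d_k)/w_k$ for the forward edge, and $\mu_i$ is $p_i$ times the sum of $w_k/(s+d_k)$ over the backward edges of one node. In particular, $\mu_0=0$. With $X_0=1$, iteration gives

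$$X_{q+1}=1+\sum_{0\le i\le j\le q}p_iX_i\,\mu_{i+1}\cdots\mu_j,\qquad 0\le q\le R. \tag{12}$$

We call $G=X_{R+1}$ the *ratio* of the ladder. It is holomorphic for $\operatorname{Re}s>0$.

A *ring* consists of $m\ge2$ ladders in cyclic order, where the input of each is a level-$0$ node of the next. We give the input edge of the first ladder the sign

$$\sigma=\mathrm e^{\mathrm i\Omega}\in\{\pm1\}.$$

The solutions (12) can be scaled to agree around the ring whenever

$$G_1\cdots G_m=\sigma. \tag{13}$$

In that case, $s$ is an eigenvalue by Lemma 1.

When all gains equal $1$, we use levels with two nodes in place of large gains. Given $N$, put $h=\lceil7\log_2N\rceil$ and $H=2^h$. Take integers $r\ge0$ and $\ell\ge2$, and real numbers $\gamma>0$, $0<d_0\le1$ and $\kappa\ge1$. Set $\eta=\gamma/(2H^2)$. The ladder $\Lambda(r,\ell)$ is defined as follows.

- Its top level is $R=2h+r+\ell-2$.
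- Levels $0,\dots,h-1$ and $h+r,\dots,2h+r-1$ have two nodes. The other levels have one.
- The nodes of levels $h+1,\dots,h+r$ use rate $\eta$ on their forward edge and rate $\eta\kappa$ on their backward edge.
- All other edges have rate $\eta d_0$, and all gains are $1$.

This ladder has $4h+r+\ell-1$ nodes, each of in-degree at most three.

**Lemma 4.** Fix $C>0$. Suppose that $\Lambda(r,\ell)$ has at most $N$ nodes, that $\gamma\le C$, and that $|s|\le C$ and $\operatorname{Re}s\ge0$. As $N\to\infty$, its ratio at the point $\eta s$ is

$$G=1+\gamma\ell\,(s+d_0)\Big(\frac{s+1}{s+\kappa}\Big)^{r}+O(N^{-3}),$$

with an implied constant that depends only on $C$.

*Proof.* Put $\rho=(s+1)/(s+\kappa)$, so that $|\rho|\le1$. We have $|p_i|\le C'/H^2$, where $C'$ depends only on $C$, and

$$(\mu_1,\dots,\mu_R)=(\underbrace{2,\dots,2}_{h},\underbrace{\rho,\dots,\rho}_{r},\underbrace{2,\dots,2}_{h},\underbrace{1,\dots,1}_{\ell-2}).$$

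There are at most $N^2$ pairs $(i,j)$ in (12). Call a pair *long* if $i<h$ and $j>h+r$. The product $|\mu_{i+1}\cdots\mu_j|$ is at most $H^2$ for long pairs and at most $H$ for the others.

No long pair occurs in $X_0,\dots,X_h$. Hence

$$\max_{i\le h}|X_i-1|\le C'N^2H^{-1}\max_{i\le h}|X_i|,$$

and so $X_i=1+O(N^2/H)$ for $i\le h$. For large $N$, the number $Y=\max_{i\le R+1}|X_i|$ then satisfies $Y\le1+2C'N^2+C'N^2Y/H$. Thus $Y=O(N^2)$.

It follows that the pairs that are not long contribute $O(N^4/H)$ to $G$. Replacing $X_i$ by $1$ in the long pairs also costs $O(N^4/H)$. After this replacement, the long pairs sum to

$$\eta(s+d_0)\rho^r(2H-2)(\ell H-2)=\gamma\ell(s+d_0)\rho^r+O(N/H).$$

The claim follows from $H\ge N^7$. ∎

## V. Exponential Stability

We can now state the main results. For $n\ge3$, define

$$\kappa_n=\inf_{\beta:\ \theta_n(\beta)<\beta<\pi/2}\ \frac{\tan\beta}{\tan(\beta-\theta_n(\beta))},\qquad \kappa_n^{\rm a}=\frac{1+\sin\theta_n(\pi/2)}{1-\sin\theta_n(\pi/2)}. \tag{14}$$

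Both are finite, because $\theta_n(\beta)\le(\pi-\beta)/2$.

**Theorem 1.** Let $n\ge3$, $\Omega\in\{\pi,2\pi\}$ and $\kappa\ge1$.

(i) System (3) is stable for every digraph in $\mathfrak G_n^\Omega$ and all positive diagonal $W,D$ with $\kappa(D)\le\kappa$ if and only if $\kappa\le\kappa_n$.

(ii) System (3) is stable for every digraph in $\mathfrak G_n^\Omega$ and all positive diagonal $W,D$ with $\kappa^{\rm a}(D)\le\kappa$ if and only if $\kappa\le\kappa_n^{\rm a}$.

Above either threshold, some admissible network has an eigenvalue with positive real part.

*Proof.* **Sufficiency.** Suppose that (3) has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. By conjugation, assume $\operatorname{Im}s\ge0$. If $\Omega=2\pi$, apply the gauge transformation so that all signs are positive.

Take the solution on one SCC given by Lemma 1(iii), and pad it with zeros to obtain $n$ numbers. These satisfy equations of the form required in Lemma 2, with phases $\phi_k=\arg(s+d_k)$. If $s$ is real, Lemma 2 with $\theta=0$ gives a contradiction. Hence $0<\phi_k<\pi/2$, and

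$$1\le\frac{\tan\phi_k}{\tan\phi_{k'}}=\frac{\operatorname{Re}s+d_{k'}}{\operatorname{Re}s+d_k}\le\frac{d_{k'}}{d_k}\qquad\text{whenever }d_k\le d_{k'}. \tag{15}$$

For (i), take $\beta=\max_k\phi_k$ and $\theta=\beta-\min_k\phi_k$. Lemma 2 gives $\theta_n(\beta)<\theta<\beta$. By (15),

$$\kappa(D)\ge\frac{\tan\beta}{\tan(\beta-\theta)}>\kappa_n.$$

For (ii), let $k,k'\in\mathcal I_i$. By (15),

$$\sin|\phi_k-\phi_{k'}|\le\frac{\sin|\phi_k-\phi_{k'}|}{\sin(\phi_k+\phi_{k'})}=\frac{|\tan\phi_k-\tan\phi_{k'}|}{\tan\phi_k+\tan\phi_{k'}}\le\frac{\kappa^{\rm a}(D)-1}{\kappa^{\rm a}(D)+1}.$$

Apply Lemma 2 with $\beta=\pi/2$ and with $\theta$ the arcsine of the last fraction. This gives $\kappa^{\rm a}(D)>\kappa_n^{\rm a}$.

**Necessity.** Let $\kappa$ exceed the relevant threshold. We first find an angle $\beta$, a point $s_0$ with $\operatorname{Re}s_0>0$, and positive rates $d_0,d_f,d_b$ such that

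$$\arg(s_0+d_0)=\beta,\qquad \arg\rho(s_0)=\theta_n(\beta),\qquad 1<d_b/d_f<\kappa, \tag{16}$$

where $\rho(s)=(s+d_f)/(s+d_b)$.

For (i), choose $\beta$ such that the quotient in (14), denoted by $\kappa'$, is less than $\kappa$. For small $\epsilon>0$, set

$$s_0=\epsilon+\mathrm i\tan\beta,\qquad d_0=d_f=1-\epsilon,\qquad d_b=\kappa'-\epsilon.$$

For (ii), note that each $T_m$ is left-continuous at $\pi/2$. If $(m,\pi/2)$ is regular, this follows from the implicit function theorem. Otherwise $T_m(\beta)=\pi-\beta$ for all $\beta\le\pi/2$. We may therefore choose $\beta\in(0,\pi/2)$ with

$$\kappa':=\frac{1+\sin\theta_n(\beta)}{1-\sin\theta_n(\beta)}<\kappa.$$

For small $\epsilon>0$, set

$$s_0=\epsilon+\mathrm i\sqrt{\kappa'},\quad d_0=\sqrt{\kappa'}\cot\beta-\epsilon,\quad d_f=1-\epsilon,\quad d_b=\kappa'-\epsilon.$$

Here $\sin\arg\rho(s_0)=(\kappa'-1)/(\kappa'+1)=\sin\theta_n(\beta)$. Thus (16) holds in both cases.

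Let $m$ be the smallest minimizer in (6), and put $r=n-m\ge1$. Either $m=1$ or $(m,\beta)$ is regular. Also, $\arg\rho(s_0)^r=T_m(\beta)$.

Take a ladder with single-node levels $0,\dots,r$. For parameters $g,\tau_0>0$, give its forward edges gain $g^r/\tau_0$ and its backward edges gain $g^{r+1}/\tau_0$. The edge entering level $0$ has rate $d_0$, the other forward edges have rate $d_f$, and the backward edges have rate $d_b$.

Then $p_i=O(g^{-r})$, and $\mu_i=g\rho(s)$ for $i\ge1$. As $g\to\infty$, induction in (12) gives $X_i\to1$ for $i\le r$. In $X_{r+1}$, only the pair $(0,r)$ survives. Hence

$$G(s)\longrightarrow1+\tau_0(s+d_0)\rho(s)^r \tag{17}$$

locally uniformly for $\operatorname{Re}s>0$.

If $m=1$, then $(s_0+d_0)\rho(s_0)^r$ is negative. Choose $\tau_0$ so that the limit in (17) vanishes at $s_0$, and let the input be a root node. The ladder is an SCC with $n$ nodes, and all edges are positive. By Lemma 1(iii), every zero of $G$ in the right half-plane is an eigenvalue.

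If $(m,\beta)$ is regular, choose $\tau_0,\tau$ by Lemma 3 with $p=s_0+d_0$ and $\zeta=\rho(s_0)^r$. Form a ring from the ladder above, taken first, and $m-1$ one-node ladders with gain $1/\tau$ and rate $d_0$. Each of the latter has ratio $1+\tau(s+d_0)$. The ring has $n$ nodes. Its only possibly negative edge has no opposite edge, since $r\ge1$, so the ring belongs to $\mathfrak G_n^\Omega$. By Lemma 3, the limit of $G_1\cdots G_m-\sigma$ vanishes at $s_0$.

In both constructions, the limit function is unbounded as $s\to+\infty$ and hence nonconstant. Hurwitz's theorem gives an eigenvalue with positive real part for large $g$. The relevant mismatch is $d_b/d_f<\kappa$. ∎

We next find the size of the thresholds. For $0<\beta<\pi/2$, the function

$$F_\infty(T)=\ln\frac{\sin(\beta+T)}{\sin\beta}+(\Omega-T)\cot\beta$$

decreases strictly on $(0,\pi-\beta)$ from a positive value to $-\infty$. Let $T_\infty(\beta)$ be its zero, and define

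$$c_\Omega=\inf_{0<\beta<\pi/2}\frac{T_\infty(\beta)}{\sin\beta\cos\beta}. \tag{18}$$

Since $F_\infty(\pi-2\beta)>0$, we have $T_\infty(\beta)>\pi-2\beta\ge\sin2\beta$, and so $c_\Omega\ge2$. Numerical evaluation gives $c_\pi\approx3.92$ and $c_{2\pi}\approx4.54$. No proof uses these decimal values.

**Theorem 2.** For every $n\ge3$, we have $\kappa_n\ge1+c_\Omega/(n-1)$. As $n\to\infty$,

$$\kappa_n=1+\frac{c_\Omega+o(1)}{n},\qquad \kappa_n^{\rm a}=1+\frac{3\sqrt3\,\Omega+o(1)}{n^{3/2}}.$$

*Proof.* Fix $\beta<\pi/2$. The second term in (5) equals

$$m\int_{\beta-(\Omega-T)/m}^{\beta}\cot\psi\,d\psi.$$

It is at least $(\Omega-T)\cot\beta$ and tends to that value as $m\to\infty$. Since $F_m$ and $F_\infty$ are strictly decreasing,

$$T_m(\beta)\ge T_\infty(\beta),\qquad \lim_{m\to\infty}T_m(\beta)=T_\infty(\beta). \tag{19}$$

The inequality also holds for pairs that are not regular. For $0<\theta<\beta$,

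$$\frac{\tan\beta}{\tan(\beta-\theta)}-1=\frac{\tan\theta}{\cos\beta\,(\sin\beta-\cos\beta\tan\theta)}\ge\frac{\theta}{\sin\beta\cos\beta}. \tag{20}$$

By (19), $\theta_n(\beta)\ge T_\infty(\beta)/(n-1)$, which gives the lower bound on $\kappa_n$.

For fixed $\beta$ and $m$, we have $\theta_n(\beta)\le T_m(\beta)/(n-m)$. The identity in (20) then gives

$$\limsup_{n\to\infty}n(\kappa_n-1)\le\frac{T_m(\beta)}{\sin\beta\cos\beta}.$$

Letting $m\to\infty$ and taking the infimum over $\beta$ proves the first expansion.

Now let $\beta=\pi/2$. Then $F_m(T)=\ln\cos T-m\ln\cos((\Omega-T)/m)$. For fixed $t>0$,

$$2m\,F_m(t/\sqrt m)\longrightarrow\Omega^2-t^2.$$

Hence $\sqrt m\,T_m(\pi/2)\to\Omega$. The choice $m=\lfloor n/3\rfloor$ gives $\theta_n(\pi/2)=O(n^{-3/2})$, so the minimizer in (6) tends to infinity with $n$. The function $\sqrt m\,(n-m)$ has maximum $2n^{3/2}/(3\sqrt3)$, attained at $m=n/3$. Therefore

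$$\theta_n(\pi/2)=\Big(\frac{3\sqrt3}{2}\,\Omega+o(1)\Big)n^{-3/2}.$$

The second expansion follows from (14). ∎

The networks in Theorem 1 use very unequal gains. Our last result shows that the instability also occurs with one common gain.

Fix $k_1>0$ and nonnegative integers $l_1,l_{2_{SB}},l_{2_{SUB}}$, not all zero, with $l_{2_{SUB}}=0$ if $\Omega=2\pi$. Consider the signed digraphs with $N$ nodes and exactly these numbers of leader groups, in which every leader has a path to every follower. For $\Omega=2\pi$, consider only the SB ones. Let $\hat\kappa_N$ be the supremum of the numbers $\kappa\ge1$ such that (3), with $W=k_1I$, is stable on all these digraphs whenever $\kappa(D)\le\kappa$. Define $\hat\kappa_N^{\rm a}$ in the same way using $\kappa^{\rm a}(D)$.

**Theorem 3.** For $W=k_1I$ and fixed numbers of leader groups as above, the following hold as $N\to\infty$.

(i) $\hat\kappa_N=1+(c_\Omega+o(1))/N$.

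(ii) $(3\sqrt3\,\Omega-o(1))N^{-3/2}\le\hat\kappa_N^{\rm a}-1\le O\big(N^{-3/2}\sqrt{\ln N}\big)$.

The upper bounds are witnessed by networks that have an eigenvalue with positive real part and at most one node of in-degree greater than three.

*Proof.* The lower bounds follow from Theorems 1 and 2 with $n=N$. For the upper bounds, rescale time so that $k_1=1$.

**The network.** Form a ring from $\Lambda(r,\ell_0)$, taken first, and $m-1$ copies of $\Lambda(0,\ell)$. All ladders use the same $\gamma,d_0,\kappa$. Let $o$ be the input of the first ladder.

Add nodes $q_1,\dots,q_{h+1}$. For $i\le h$, let $q_i$ receive positive edges from $o$ and $q_{i+1}$. Make $q_1$ the input of the first ladder in place of $o$, keeping the sign $\sigma$ on the input edge.

Realize the three kinds of leader groups by single nodes, positive digons, and directed triangles with one negative edge. Let each group send one positive edge to $q_{h+1}$. All added edges have rate $\eta d_0$. Finally, choose $r$ so that there are exactly $N$ nodes.

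This digraph satisfies Assumption 1 and has the required leader groups, paths and in-degrees. If $\Omega=2\pi$, all its edges are positive. Its agent-wise mismatch is $\kappa$, and so is its network-wide mismatch when $d_0=1$.

The ladders and $q_1,\dots,q_h$ form one SCC. We apply Lemma 1(iii) to it at the point $\eta s$. With $p=\eta(s+d_0)$, the equations at the added nodes are

$$(2+p)x_{q_i}=x_o+x_{q_{i+1}},\qquad x_{q_{h+1}}=0.$$

They give $x_{q_1}=Bx_o$, where

$$B=\frac{1-(2+p)^{-h}}{1+p}=1+O(N^{-7})$$

for bounded $\gamma$ and bounded $s$ with $\operatorname{Re}s\ge0$. It therefore suffices to find a solution with $\operatorname{Re}s>0$ of

$$G_1\cdots G_m/B=\sigma. \tag{21}$$

**(i)** Fix $c>c_\Omega$. By (18) and (19), there is a regular pair $(m,\beta)$ with $T_m(\beta)<c\sin\beta\cos\beta$. Define $s_0$ by

$$s_0+1=\frac{c\sin\beta}{T_m(\beta)}\,\mathrm e^{\mathrm i\beta}.$$

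Then $\operatorname{Re}s_0>0$, and $\exp(-c/(s_0+1))$ has argument $T_m(\beta)$. By Lemma 3, there are $\tau_0,\tau>0$ such that

$$\big(1+\tau_0(s+1)\mathrm e^{-c/(s+1)}\big)\big(1+\tau(s+1)\big)^{m-1}-\sigma \tag{22}$$

vanishes at $s_0$. This function is nonconstant. By Hurwitz's theorem, we may perturb $\tau_0$ so that $\tau_0/\tau$ is rational and (22) still has a zero with positive real part. Write $\tau_0=\gamma\ell_0$ and $\tau=\gamma\ell$, with integers $\ell_0,\ell\ge2$.

Use these fixed parameters in the network, with $d_0=1$ and $\kappa=1+c/N$. Then $r=N-O(\ln N)$, so

$$\Big(\frac{s+1}{s+\kappa}\Big)^r\longrightarrow\mathrm e^{-c/(s+1)}.$$

By Lemma 4, $G_1\cdots G_m/B-\sigma$ converges to (22), locally uniformly for $\operatorname{Re}s>0$. Hurwitz's theorem gives the required solution of (21) for all large $N$. Hence $\hat\kappa_N\le1+c/N$ for all large $N$.

**(ii)** Put $a=\lfloor\sqrt{N/(10h)}\rfloor$ and $c=2(1+\Omega^2)$. Choose

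$$m=a^2+1,\quad \ell=2,\quad \ell_0=2a,\quad \gamma=\frac1{2a^2},\quad d_0=\frac1{a^3},\quad \kappa=1+\frac{c}{ar}.$$

The copies of $\Lambda(0,2)$ use $a^2(4h+1)\le N/2$ nodes. Thus $r\ge N/3$ for large $N$, and $\kappa-1=O(N^{-3/2}\sqrt{\ln N})$.

Uniformly for bounded $s$ with $\operatorname{Re}s\ge0$,

$$\Big(\frac{s+1}{s+\kappa}\Big)^r=1-\frac{c}{a(s+1)}+O(a^{-2}).$$

Lemma 4 therefore gives

$$G_1=1+\frac sa-\frac{cs}{a^2(s+1)}+O(a^{-3}),\qquad G_2=\dots=G_m=1+\frac s{a^2}+O(a^{-5}).$$

Taking principal logarithms, we obtain

$$\Phi(s):=\sum_{j=1}^m\ln G_j-\ln B=\Big(1+\frac1a\Big)s-\frac1{a^2}\Big(\frac{cs}{s+1}+s^2\Big)+O(a^{-3}).$$

Equation (21) holds if $\Phi(s)=\mathrm i\Omega$. Substitute

$$s=\frac{\mathrm i\Omega}{1+1/a}+\frac{\zeta}{a^2},\qquad \operatorname{Re}\zeta>0.$$

Then $a^2(\Phi(s)-\mathrm i\Omega)$ converges locally uniformly to $\zeta-\zeta_*$, where

$$\zeta_*=\frac{\mathrm ic\Omega}{1+\mathrm i\Omega}-\Omega^2,\qquad \operatorname{Re}\zeta_*=\Omega^2>0.$$

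Hurwitz's theorem, applied on a small disc around $\zeta_*$, gives a solution with $\operatorname{Re}s>0$ for all large $N$. ∎

**Remark 2.** The unstable modes constructed in Theorem 3 are slow. For a fixed mismatch they can be fast. Given $\kappa>1$, take one unstable network from Theorem 3 with $\kappa(D)\le\kappa$. Replace each node by $q$ copies and each edge by all $q^2$ edges between the corresponding copies, and multiply all rates by $q$. By (4), an unstable eigenvalue $s$ gives the eigenvalue $qs$. Thus, with a common gain and any fixed mismatch above $1$, the divergence rate can grow linearly with the number of agents.

## VI. Numerical Example

Consider twelve agents with positive edges and $W=3I$. The node $\nu_{12}$ is a root. The edges $(\nu_{12},\nu_{11})$, $(\nu_{11},\nu_{10})$ and $(\nu_{10},\nu_i)$, $i\le9$, have rate $d>0$. The edges $(\nu_i,\nu_{10})$ and $(\nu_i,\nu_{11})$, $i\le9$, have rate $1+d$. Without damping or offsets, all agents converge to the state of the root.

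Put $\lambda=s+d$ and $A=1+\lambda/3+9\lambda/(\lambda+1)$. Starting from $x_1=\dots=x_9=1$, the equations (4) at the followers give

$$x_{10}=1+\frac\lambda3,\qquad x_{11}=1+\frac\lambda3(1+A),\qquad x_{12}=1+\frac\lambda3(1+A+A^2).$$

The condition $x_{12}=0$ becomes

$$\lambda^5+65\lambda^4+1072\lambda^3+333\lambda^2+81\lambda+27=0.$$

If all roots lay in the closed left half-plane, the Routh–Hurwitz inequalities for the reversed polynomial would require $81\cdot333\ge27\cdot1072$. This reads $26973\ge28944$ and is false. Numerically, two of the roots are $0.0059\pm0.2815\,\mathrm i$. The damped network is therefore unstable for all sufficiently small $d>0$.

We also evaluate (14) in two cases. For $n=3$, it gives $\kappa_3=9$ and $\kappa_3^{\rm a}=3+2\sqrt2$. For $n=100$ and $\Omega=\pi$, it gives $\kappa_{100}^{\rm a}\approx1.014$. With suitable gains, a network of one hundred agents can thus diverge although every agent matches its own rates to within $1.5\%$.

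## VII. Conclusion

The zero eigenvalues of a signed edge Laplacian can be shifted by arbitrary positive amounts along their generalized eigenvectors. We have shown that edge-wise shifts are safe on all graphs only when they are nearly equal. For arbitrary positive gains, we found the tolerable mismatch exactly. For one common gain, we found the sharp asymptotic network-wide margin, and the agent-wise margin up to a factor $O(\sqrt{\ln N})$. That factor remains open, as does the case of time-varying rates. For design, Theorem 1 shows that using exactly one rate on all incoming edges of each agent is safe on every signed digraph, and that no tolerance independent of the network size can replace this requirement.
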